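\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Exc}{\operatorname{Exc}}

\title{Decomposition into Total Variation Eigenfunctions: An Obstruction and the Sharp Cost in $\R^d$, $d\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposition into Total Variation Eigenfunctions}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We study to what extent data can be decomposed, by any method, into eigenfunctions of the isotropic total variation in dimension $d\geq2$. Every nonempty open set contains a $C^1$ shape from which no superposition of eigenfunctions with summable variations removes any variation. On $\R^d$ we determine the size of this obstruction. For bounded, integrable data of bounded variation, the least summed variation of eigenfunctions that approximate the datum to $L^2$-accuracy $\eps$ has worst-case order exactly $\log(1/\eps)/\log\log(1/\eps)$. In contrast, the indicator function of every bounded smooth set in $\R^d$ is a finite sum of eigenfunctions, and sums of just three eigenfunctions are dense in $L^2(\R^d)$.
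\end{abstract}

\section{Introduction}
Nonlinear spectral theory aims at an edge-preserving substitute for Fourier analysis. Given an absolutely one-homogeneous convex functional $J$ on a Hilbert space $\mathcal H$, one would like to write a datum $f$ as a superposition of \emph{eigenfunctions}, that is, of solutions to
\begin{align}\label{eigenfunction}
\lambda q\in\partial J(q),\qquad\lambda\geq0,
\end{align}
and then to filter $f$ by keeping some of the terms. In the \emph{spectral case}, the subgradients of the flow
\begin{align}\label{gradflow}\tag{GF}
u'(t)=-p(t),\quad p(t)\in\partial J(u(t)),\quad u(0)=f
\end{align}
are eigenfunctions and provide such a decomposition \cite{BGMEC,BBCN}. It wastes nothing, since $\int_0^\infty J(p(t))\,dt=J(f)$. The total variation in one dimension is an example, and there even the Haar basis consists of eigenfunctions \cite{BB,GMB}.

For images one needs the total variation in dimension $d\geq2$, which is not in the spectral case. Its eigenfunctions include indicator functions of sufficiently round convex sets \cite{BCN02,ACC} and further explicit examples \cite{BCN05}, but they have not been classified. Gilboa, Moeller and Burger \cite[Sect.~6.2]{GMB} asked which functions can be reconstructed from the dictionary of all eigenfunctions, and how many elements are needed (see also \cite[Sect.~4.4]{FMR}). Bungert, Burger and Tenbrinck \cite{BBT} proposed to subtract extinction profiles of \eqref{gradflow} recursively. They proved weak convergence to zero in the spectral case. On an image they observed an indecomposable rest that retained much of the information. This leaves open whether a better algorithm could recover the behaviour of the spectral case, at least up to a constant factor.

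We show that none can, and we determine by how much this fails. We call $\sum_iJ(q_i)$ the cost of a sum of eigenfunctions $q_i$. All results concern the isotropic total variation with $d\geq2$.
\begin{enumerate}
\item Every nonempty open set contains a $C^1$ image $E$ of a ball such that $J(\chi_E-v)=J(\chi_E)+J(v)$ for every superposition $v$ of finite cost (Theorem~\ref{thm:rest}).
\item On $\R^d$, the worst-case cost of approximating data with $\|f\|_1,\|f\|_\infty,J(f)\leq1$ to accuracy $\eps$ in $L^2$ is of exact order $\log(1/\eps)/\log\log(1/\eps)$ (Theorem~\ref{thm:sharp}). The lower bound admits all eigenfunctions. The upper bound uses similar copies of only $d$ convex sets.
\item On $\R^d$, sums of three eigenfunctions are dense in $L^2$, and indicator functions of bounded smooth sets are finite sums of eigenfunctions (Theorem~\ref{thm:three}).
\end{enumerate}
Thus the number of terms does not measure how hard a datum is to approximate, whereas the cost does. The obstruction is specific to eigenfunctions. Functions of bounded variation do decompose with bounded cost into other atoms, such as normalized indicator functions with a size condition \cite{SSS} or monotone functions \cite{BLP}. A decomposition that treats each dyadic scale separately, such as the Haar expansion studied in \cite{CDPX}, gives the bound $\log(1/\eps)$. Eigenfunctions improve on this by exactly an iterated logarithm.

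Several ideas are borrowed. Both bounds rest on De Giorgi's excess \cite{Giusti}. The shape $E$ is a relative of the classical $C^1$ graphs which meet every $C^2$ graph in a null set \cite{Kohn}. The upper bound uses that a monotone quantity can drop substantially on few scales only, as in quantitative rectifiability and differentiation \cite{Jones,CKN}. The main new ingredient is an estimate that is uniform over all eigenfunctions and needs no regularity theory (Proposition~\ref{prop:summable}).

Section~\ref{sec:prelim} introduces the cost and the excess. Section~\ref{sec:bounds} contains the lower and the upper bound. Section~\ref{sec:applications} turns to recursive schemes, filtering, and sparse representations.

\section{Eigenfunctions, Cost, and Excess}\label{sec:prelim}
Let $d\geq2$, let $\Omega\subset\R^d$ be open, and let $\mathcal H=L^2(\Omega)$ with norm $\|\cdot\|$. We put $J(u)=|Du|(\Omega)\in[0,\infty]$ and write $P(E)=J(\chi_E)$. For functions of bounded variation we refer to \cite{AFP}. One has $p\in\partial J(u)$ if and only if
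\begin{align}\label{subdiff}
\langle p,v\rangle\leq J(v)\quad\forall v\in\mathcal H,\qquad\langle p,u\rangle=J(u).
\end{align}
We do not normalize eigenfunctions, so their real multiples are eigenfunctions too. If $\lambda=0$ in \eqref{eigenfunction}, then $J(q)=0$. Otherwise $p=\lambda q$ satisfies $p\in\partial J(p)$, and hence $\|p\|^2=J(p)$.

The \emph{cost} of $f\in\mathcal H$ at accuracy $\eps>0$, and its total cost, are
\begin{align*}
A_\eps(f)&:=\inf\Big\{\sum_{i=1}^nJ(q_i)\,:\,n\in\mathbb N,\ q_i\text{ eigenfunctions},\ \Big\|f-\sum_{i=1}^nq_i\Big\|\leq\eps\Big\},\\
A(f)&:=\sup_{\eps>0}A_\eps(f)\in[0,\infty].
\end{align*}
The functional $A$ is subadditive and absolutely one-homogeneous. It is lower semicontinuous, because $A_\eps(f)\leq A(v)$ whenever $\|f-v\|<\eps$. Moreover, $J\leq A$, with equality on eigenfunctions. Being a supremum of continuous linear functionals, $A$ satisfies
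\begin{align}\label{jensen}
A\Big(\int v_y\,d\mu(y)\Big)\leq\int A(v_y)\,d\mu(y)
\end{align}
for Bochner integrals in $\mathcal H$. So $A$ is finite on every convergent series or integral of eigenfunctions whose variations are summable or integrable.

\begin{rem}[The spectral case]
These definitions make sense for any $J$. In the spectral case, $\frac{d}{dt}J(u(t))=-\|p(t)\|^2=-J(p(t))$ along \eqref{gradflow}, see \cite{BBCN}. Then \eqref{jensen} gives $A=J$.
\end{rem}

We write $B_r(y)$ for open balls, $B_r=B_r(0)$, and $\eta_r=\chi_{B_r}/|B_r|$. If $J(u)<\infty$, the \emph{excess} of $u$ in a ball $B\subset\Omega$ is $e(u,B):=|Du|(B)-|Du(B)|$. Its average over the centres in a set $U$ is
\begin{align}\label{excess}
\Exc_r(u;U):=\frac1{|B_r|}\int_Ue(u,B_r(y))\,dy=\int_U\big(|Du|*\eta_r-|\nabla(u*\eta_r)|\big)\,dy.
\end{align}
For $\Omega=\R^d$ this gives $\Exc_r(u;\R^d)=J(u)-J(u*\eta_r)$. Small excess means that $u$ depends essentially on one variable. To express this, let $D_{\nu^\perp}u$ be the component of $Du$ orthogonal to a unit vector $\nu$.

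\begin{lem}\label{lem:tilt}
For every ball $B\subset\Omega$ there is a unit vector $\nu$ such that
$$|D_{\nu^\perp}u|(B)\leq a\,|Du|(B)+a^{-1}e(u,B)\qquad\forall a>0.$$
\end{lem}
\begin{proof}
Write $Du=n|Du|$ with $|n|=1$, and choose $\nu$ with $\nu\cdot Du(B)=|Du(B)|$. Then $\int_B|n-\nu|^2\,d|Du|=2e(u,B)$. The component of $n$ orthogonal to $\nu$ has length at most $|n-\nu|\leq a+|n-\nu|^2/(2a)$.
\end{proof}

\section{The Cost of Nonlinear Spectral Decompositions}\label{sec:bounds}
\subsection{An Indecomposable Shape}
Here $\Omega$ is any nonempty open set. After a translation and a dilation we may assume $B_5\subset\Omega$. We first show that truncations $T_hp:=\max\{-h,\min\{p,h\}\}$ of an eigenfunction have small excess on fine scales.

\begin{lem}\label{lem:flat}
Let $p\in\partial J(p)$, $h>0$, $\Lambda\geq1$ and $0<r\leq1$. Then, with $C=C(d)$,
$$\Exc_r(T_hp;B_3)\leq C\Lambda rJ(p)+2h\int_{\{|p|>\Lambda\}}|p|\,dx.$$
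\end{lem}
\begin{proof}
Put $u=T_hp$. The coarea formula gives $J(p)=J(u)+J(p-u)$. The inequalities $\langle p,u\rangle\leq J(u)$ and $\langle p,p-u\rangle\leq J(p-u)$ therefore add up to an equality, so $\langle p,u\rangle=J(u)$.

Take $\xi\in C_c^\infty(B_4;[0,1])$ with $\xi=1$ on $B_3$, and let $v=u+\xi(u*\eta_r-u)$. We have $\|u-u*\eta_r\|_{L^1(B_4)}\leq rJ(u)$ and $|u-v|\leq2h$. Hence \eqref{subdiff} yields
$$J(u)-J(v)\leq\langle p,u-v\rangle\leq\Lambda rJ(u)+2h\int_{\{|p|>\Lambda\}}|p|\,dx.$$
The product rule and $|\xi*\eta_r-\xi|\leq Cr$ give
\begin{align*}
J(v)&\leq\int(1-\xi)\,d|Du|+\int\xi\,|\nabla(u*\eta_r)|\,dx+CrJ(u),\\
\int\xi\,(|Du|*\eta_r)\,dx&\leq\int\xi\,d|Du|+CrJ(u).
\end{align*}
The integrand in \eqref{excess} is nonnegative, so $\Exc_r(u;B_3)\leq J(u)-J(v)+CrJ(u)$. Since $J(u)\leq J(p)$, the claim follows.
\end{proof}

Next we define a shape whose boundary bends on infinitely many scales. Write $x=(x',x_d)$ with $x'=(x_1,\dots,x_{d-1})$. For $k\geq1$ put $s_k:=(k!)^{-50}$ and $\delta_k:=k^{-8}s_k$, and let
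\begin{align}\label{shape}
\gamma(t):=\sum_{k\geq2}\frac{s_k}{k^2}\cos\frac{t}{s_k},\qquad E:=\big\{x:\ |x'|^2+(x_d-\gamma(x_1))^2<1\big\}.
\end{align}
As $\gamma\in C^1(\R)$, the set $E$ is the image of $B_1$ under a $C^1$ shear. Up to an $\mathcal H^{d-1}$-null set, $\partial E$ consists of the graphs of the two functions $G(x')=\gamma(x_1)\pm\sqrt{1-|x'|^2}$ on $\{|x'|<1\}$.

Fix one of the signs and call the graph $\Gamma$. Fix also $\psi\in C^1_c(\{|x'|<1\})$ and $\zeta\in C_c^1((-1,1))$ with $\zeta(0)=1$. For $k\geq2$ define
$$\varphi_k(x):=\psi(x')\,\zeta\Big(\frac{x_d-G(x')}{\delta_k}\Big),\qquad\mathcal L_k(u):=-\int u\,\partial_d\varphi_k\,dx.$$
Then $\varphi_k\in C_c^1(B_2)$. If $J(u)<\infty$, then $\mathcal L_k(u)=\int\varphi_k\,dD_du$ measures the jump of $u$ across $\Gamma$ at resolution $\delta_k$. In this subsection constants may depend on $d$, $\psi$ and $\zeta$. We have
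\begin{align}\label{testbounds}
|\varphi_k|\leq C,\qquad|\partial_d\varphi_k|\leq C\delta_k^{-1},\qquad\|\partial_d\varphi_k\|\leq C\delta_k^{-1/2}.
\end{align}

\begin{lem}\label{lem:line}
For every $x\in\R^d$ and every unit vector $\tau\in\operatorname{span}(e_1,e_d)$, the set of $t\in[0,s_k]$ with $\varphi_k(x+t\tau)\neq0$ has measure at most $Ck^{-2}s_k$.
\end{lem}
\begin{proof}
It suffices to treat large $k$. Let $\psi$ be supported in $\{|x'|\leq\varrho\}$ with $\varrho<1$. We only need to consider the interval of those $t\in[0,s_k]$ with $|(x+t\tau)'|\leq\varrho$. Define $G_k$ like $G$, with the series in \eqref{shape} stopped at the index $k$. Then $|G-G_k|\leq s_{k+1}\leq\delta_k$. So it is enough to bound the measure of $\{|F|\leq2\delta_k\}$, where
$$F(t):=x_d+t\tau_d-G_k\big((x+t\tau)'\big).$$
The gradients of the $G_k$ are uniformly bounded on $\{|x'|\leq\varrho\}$. Hence there is $c>0$ such that $|\tau_1|\leq c$ implies $|F'|\geq1/2$. In that case the measure is at most $8\delta_k$.

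If $|\tau_1|>c$, we use
$$F''(t)=\tau_1^2\Big(\frac1{k^2s_k}\cos\frac{x_1+t\tau_1}{s_k}+O\big(s_{k-1}^{-1}\big)\Big),\qquad s_{k-1}^{-1}=k^{-50}s_k^{-1}.$$
The cosine has modulus below $k^{-2}$ on a set of measure at most $Ck^{-2}s_k$. The remainder consists of at most two intervals, on which $|F''|\geq m:=c'k^{-4}s_k^{-1}$ for large $k$. On each of them, $\{|F|\leq2\delta_k\}$ has measure at most $C\sqrt{\delta_k/m}\leq Ck^{-2}s_k$.
\end{proof}

Consequently, a function of small excess cannot jump across $\Gamma$.

\begin{lem}\label{lem:test}
If $J(u)<\infty$, then $|\mathcal L_k(u)|\leq Ck^{-2}J(u)+Ck^{18}\Exc_{3s_k}(u;B_3)$.
\end{lem}
\begin{proof}
Write $s=s_k$. Fix a radial $\omega\in C_c^\infty(B_1)$ with $\omega\geq0$ and $\int\omega=1$. Then $\varphi_k=s^{-d}\int_{B_3}\phi_y\,dy$, where $\phi_y(x):=\varphi_k(x)\,\omega((x-y)/s)$.

Fix $y$, let $B=B_{3s}(y)$, and take $\nu$ from Lemma~\ref{lem:tilt}. Choose a unit vector $\tau\in\operatorname{span}(e_1,e_d)$ orthogonal to $\nu$, and set
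$$\bar\phi(x):=\frac1s\int_0^s\phi_y(x+t\tau)\,dt,\qquad\Phi(x):=\int_0^s\Big(1-\frac ts\Big)\phi_y(x+t\tau)\,dt.$$
Both functions lie in $C_c^1(B)$, and $\phi_y=\bar\phi-\partial_\tau\Phi$. Lemma~\ref{lem:line} gives $|\bar\phi|\leq Ck^{-2}$, and \eqref{testbounds} gives $|\partial_d\Phi|\leq Cs/\delta_k=Ck^8$. Furthermore,
$$\int\partial_\tau\Phi\,dD_du=\int\partial_d\Phi\,dD_\tau u.$$
Indeed, for smooth $\Phi$ both sides equal $-\int u\,\partial_d\partial_\tau\Phi$, and the general case follows by mollification. Lemma~\ref{lem:tilt} with $a=k^{-10}$ now yields
\begin{align*}
\Big|\int\phi_y\,dD_du\Big|&\leq Ck^{-2}|Du|(B)+Ck^8|D_{\nu^\perp}u|(B)\\
&\leq Ck^{-2}|Du|(B)+Ck^{18}e(u,B).
\end{align*}
It remains to multiply by $s^{-d}$ and to integrate over $y\in B_3$.
\end{proof}

The next statement is the core of the lower bound. Relative to its own variation, an eigenfunction sees $\Gamma$ on a bounded number of the scales $\delta_k$ only.

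\begin{prop}\label{prop:summable}
Every eigenfunction $q$ satisfies $\sum_{k\geq2}|\mathcal L_k(q)|\leq CJ(q)$, with $C$ independent of $q$.
\end{prop}
\begin{proof}
If $J(q)=0$, all terms vanish. By homogeneity it is therefore enough to consider $p\in\partial J(p)$. Put $H_k:=\delta_k^{-1}$ and $\Lambda_k:=k^{-20}s_k^{-1}$. Both sequences start at $1$ and at least double in each step. Hence
\begin{align}\label{geometric}
\sum_k\Big(H_k\int_{\{|p|>H_k\}}|p|\,dx+\Lambda_k\int_{\{|p|>\Lambda_k\}}|p|\,dx\Big)\leq4\|p\|^2=4J(p).
\end{align}
For each $k\geq2$ we split
$$p=T_{H_{k-1}}p+\big(T_{H_k}p-T_{H_{k-1}}p\big)+\big(p-T_{H_k}p\big).$$
We have $k^{18}\Lambda_ks_k=k^{-2}$ and $k^{18}H_{k-1}\leq k^{-24}s_k^{-1}\leq\Lambda_k$. Thus Lemmas~\ref{lem:test} and~\ref{lem:flat} give
$$|\mathcal L_k(T_{H_{k-1}}p)|\leq Ck^{-2}J(p)+C\Lambda_k\int_{\{|p|>\Lambda_k\}}|p|\,dx.$$
For the other two parts, \eqref{testbounds} and the coarea formula give
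\begin{align*}
|\mathcal L_k(T_{H_k}p-T_{H_{k-1}}p)|&\leq C\int_{H_{k-1}<|t|<H_k}P(\{p>t\})\,dt,\\
|\mathcal L_k(p-T_{H_k}p)|&\leq CH_k\int_{\{|p|>H_k\}}|p|\,dx.
\end{align*}
By \eqref{geometric} and the coarea formula, each of the three bounds sums over $k$ to at most $CJ(p)$.
\end{proof}

\begin{thm}[Indecomposable shape]\label{thm:rest}
Let $d\geq2$ and let $\Omega\subset\R^d$ be open and nonempty. There is a set $E\Subset\Omega$, the image of a ball under a $C^1$ diffeomorphism of $\R^d$, with the following properties.
\begin{enumerate}
\item Every $v\in\mathcal H$ with $A(v)<\infty$ satisfies $|Dv|(\partial E)=0$, and hence
$$J(\chi_E-v)=J(\chi_E)+J(v).$$
\item There is $c>0$ such that $A_\eps(\chi_E)\geq c\,\dfrac{\log(1/\eps)}{\log\log(1/\eps)}$ for all small $\eps>0$.
\end{enumerate}
\end{thm}
\begin{proof}
We take $E$ from \eqref{shape}.

Ad 1.: Each $\mathcal L_k$ is continuous on $\mathcal H$, so Proposition~\ref{prop:summable} implies $\sum_k|\mathcal L_k(v)|\leq CA(v)$. In particular, $\mathcal L_k(v)\to0$. On the other hand, $J(v)<\infty$, and $\varphi_k\to\psi\chi_\Gamma$ pointwise and boundedly. Hence $\int_\Gamma\psi(x')\,dD_dv=0$. As $\psi$ was arbitrary, the restriction of $D_dv$ to $\Gamma$ is zero.

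The restriction of $Dv$ to the $C^1$ graph $\Gamma$ equals $(v^+-v^-)\,n\,\mathcal H^{d-1}$, where $n$ is the normal and $v^\pm$ are the traces \cite[Thm.~3.77]{AFP}. Since $n_d\neq0$, we get $|Dv|(\Gamma)=0$. This holds for both graphs. As $|Dv|$ vanishes on $\mathcal H^{d-1}$-null sets, $|Dv|(\partial E)=0$. Thus $Dv$ and $D\chi_E$ are mutually singular.

Ad 2.: Use the upper graph and a function $\psi$ supported in $\{|x'|\leq1/2\}$ with $\int\psi=1$. Integration in $x_d$ shows $\mathcal L_k(\chi_E)=-1$ for all $k\geq2$. Let $v=\sum_iq_i$ be a finite sum of eigenfunctions with $\|\chi_E-v\|\leq\eps$. If $\eps$ is small and $\delta_k\geq\eps$, then \eqref{testbounds} gives $|\mathcal L_k(v)|\geq1-C\eps^{1/2}\geq1/2$. Proposition~\ref{prop:summable} yields
$$\sum_iJ(q_i)\geq c\,\#\{k\geq2:\ \delta_k\geq\eps\}.$$
The claim follows from $\log(1/\delta_k)\leq58\,k\log k$.
\end{proof}

\subsection{General Data}
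From now on $\Omega=\R^d$, unless stated otherwise. In this subsection constants depend only on $d$. The set of eigenfunctions is invariant under rigid motions and dilations.

We use the following criterion of Alter, Caselles and Chambolle \cite{ACC}, which is due to \cite{BCN02} for $d=2$. If $K$ is a bounded convex set of class $C^{1,1}$ and the sum of the principal curvatures of $\partial K$ is almost everywhere at most $P(K)/|K|$, then $\chi_K$ is an eigenfunction. In particular, $\eta_r$ is an eigenfunction with $J(\eta_r)=d/r$. Thus \eqref{jensen} gives, for $w\in L^1$ and $w\in L^2$ respectively,
\begin{align}\label{mollify}
A(w*\eta_r)\leq\frac dr\|w\|_1,\qquad A(w*\eta_r)\leq A(w).
\end{align}
The first inequality alone gives a bounded cost per dyadic scale. To cross many scales at once, we need eigenfunctions with flat faces.

\begin{lem}\label{lem:slab}
There is a bounded sum $\Xi$ of $d$ eigenfunctions, supported in $\{|x'|\leq2,\ |x_d|\leq1\}$, such that $\int\Xi(x',t)\,dx'=1$ for $|t|<1$.
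\end{lem}
\begin{proof}
For $0\leq\varrho\leq1/(d-1)$ let $K_\varrho:=\{(x',0):|x'|\leq\varrho\}+B_1$. This set is convex and of class $C^{1,1}$, with principal curvatures at most $1$. Since $d|K_\varrho|=\int_{\partial K_\varrho}x\cdot n\,d\mathcal H^{d-1}\leq(1+\varrho)P(K_\varrho)$, we have $P(K_\varrho)/|K_\varrho|\geq d-1$. So $\chi_{K_\varrho}$ is an eigenfunction.

The section of $K_\varrho$ at height $t\in(-1,1)$ has measure $c_d(\varrho+\sqrt{1-t^2})^{d-1}$. This is a polynomial in $\varrho$ whose leading coefficient does not depend on $t$. We take for $\Xi$ a suitable multiple of the $(d-1)$-th forward difference of $\varrho\mapsto\chi_{K_\varrho}$ at $0$, with step $(d-1)^{-2}$.
\end{proof}

\begin{prop}\label{prop:step}
Let $u\in W^{1,1}(\R^d)\cap L^2(\R^d)$, $R>0$ and $N\geq3$. Then
$$A\big((u-u*\eta_R)*\eta_{R/N}\big)\leq CJ(u)+CN^4\big(J(u)-J(u*\eta_{NR})\big).$$
\end{prop}
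\begin{proof}
Put $r=R/N$ and $L=NR/3$, so that $R\leq L$, $R^2=3rL$ and $L/r\leq N^2$. With $\omega$ as in the proof of Lemma~\ref{lem:test}, let $\omega_y(x)=\omega((x-y)/L)$.

\emph{Step 1: functions of one variable.} Let $\phi\in W^{1,1}(-L,L)$ and $\tilde\phi(x)=\phi(\nu\cdot(x-y))$ for a unit vector $\nu$. We claim that
\begin{align}\label{onedim}
A\big((\omega_y\tilde\phi)*\eta_r\big)\leq CL^{d-1}m,\qquad m:=\|\phi'\|_1+R^{-1}\|\phi\|_1.
\end{align}
We may assume $y=0$ and $\nu=e_d$. Consider first a slab $S=\{|x_d-b|<s\}$ with $s\leq R$, and let
$$v(x):=s^{1-d}\int_{\R^{d-1}}\omega_0(y',b)\,\Xi\Big(\frac{x-(y',b)}s\Big)\,dy'.$$
Since $A(\Xi(\cdot/s))\leq Cs^{d-1}$, we get $A(v)\leq CL^{d-1}$ from \eqref{jensen}. If we replace $\omega_0(y',b)$ by $\omega_0(x)$ in this formula, we obtain $\omega_0\chi_S$ by Lemma~\ref{lem:slab}. Thus $\omega_0\chi_S-v$ is bounded by $Cs/L$ and supported in a set of measure at most $CsL^{d-1}$. Its $L^1$-norm is at most $CR^2L^{d-2}\leq CrL^{d-1}$. The two inequalities in \eqref{mollify} give
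$$A\big((\omega_0\chi_S)*\eta_r\big)\leq CL^{d-1}.$$
Now cut $(-L,L)$ into equal intervals of length between $R$ and $2R$. The restrictions of $\phi$ to them, extended by zero, have total variations whose sum is at most $Cm$. By the layer-cake and coarea formulas, $\phi$ is therefore a signed superposition, of total weight at most $Cm$, of indicator functions of intervals of length at most $2R$. So \eqref{onedim} follows from \eqref{jensen}.

\emph{Step 2: localization.} Let $w=u-u*\eta_R$, so that $J(w)\leq2J(u)$ and $\|w\|_1\leq RJ(u)$. Fix $y$, let $B=B_{3L}(y)$, and take $\nu$ from Lemma~\ref{lem:tilt} for $u$ and $B$. Let $Z$ be the cylinder with centre $y$, axis $\nu$, radius $L$ and height $2L$. Then $B_L(y)\subset Z\subset B_{2L}(y)$.

Let $\phi(t)$ be the mean of $w$ over the section of $Z$ at height $t$. Then
$$L^{d-1}m\leq C|Dw|(B)+CR^{-1}\|w\|_{L^1(B)}.$$
The Poincar\'e inequality on the sections and Lemma~\ref{lem:tilt} with $a=N^{-2}$ give
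\begin{align*}
r^{-1}\|w-\tilde\phi\|_{L^1(Z)}&\leq CN^2|D_{\nu^\perp}w|(Z)\leq CN^2|D_{\nu^\perp}u|(B)\\
&\leq C|Du|(B)+CN^4e(u,B).
\end{align*}
Applying \eqref{onedim} to $\omega_y\tilde\phi$ and \eqref{mollify} to $\omega_y(w-\tilde\phi)$, we find
$$A\big((\omega_yw)*\eta_r\big)\leq C\big(|Dw|(B)+R^{-1}\|w\|_{L^1(B)}+|Du|(B)+N^4e(u,B)\big).$$
Finally, $w*\eta_r=L^{-d}\int(\omega_yw)*\eta_r\,dy$. The claim follows from \eqref{jensen} and \eqref{excess}, since $3L=NR$.
\end{proof}

\begin{thm}[Sharp cost]\label{thm:sharp}
Let $d\geq2$, $\Omega=\R^d$ and $\mathcal F:=\{f:\ \|f\|_1,\|f\|_\infty,J(f)\leq1\}$. There are $c,C,\eps_0>0$, depending only on $d$, such that
$$c\,\frac{\log(1/\eps)}{\log\log(1/\eps)}\leq\sup_{f\in\mathcal F}A_\eps(f)\leq C\,\frac{\log(1/\eps)}{\log\log(1/\eps)},\qquad0<\eps<\eps_0.$$
A single $f\in\mathcal F$ satisfies the lower bound for all these $\eps$.
\end{thm}
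\begin{proof}
For the lower bound, take a fixed multiple of $\chi_E$ from Theorem~\ref{thm:rest}.

For the upper bound, let $f\in\mathcal F$, $N\geq3$ and $n\in\mathbb N$. Put $r_k=N^{-k}$ and
$$u_k:=f*\eta_{r_{n+1}}*\eta_{r_n}*\dots*\eta_{r_k},\qquad-1\leq k\leq n+1.$$
These functions lie in $W^{1,1}\cap L^2$. For $0\leq k\leq n-1$ we have
$$u_{k+1}-u_k=(u_{k+2}-u_{k+2}*\eta_{r_k})*\eta_{r_{k+1}}.$$
Mollification does not increase $J$, so $J(u_{k+2}*\eta_{r_{k-1}})\geq J(u_{k-1})$. Proposition~\ref{prop:step} gives
$$A(u_{k+1}-u_k)\leq CJ(f)+CN^4\big(J(u_{k+2})-J(u_{k-1})\big).$$
The differences on the right telescope to at most $3J(f)$, and $A(u_0)\leq d\|f\|_1$ by \eqref{mollify}. Hence $A(u_n)\leq C(n+N^4)$. Moreover,
$$\|f-u_n\|^2\leq2\|f-u_n\|_1\leq2(r_n+r_{n+1})\leq4N^{-n}.$$
Choose $N=(\log(1/\eps))^{1/5}$ and $n=\lceil\log(5/\eps^2)/\log N\rceil$. Then $\|f-u_n\|<\eps$, so $A_\eps(f)\leq A(u_n)\leq C(n+N^4)$. This has the asserted order.
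\end{proof}

The proof uses only similar copies of the $d$ convex sets from Lemma~\ref{lem:slab}. In the plane, a disc and one stadium thus achieve the same worst-case order as the whole dictionary.

\section{Filtering and Sparse Representations}\label{sec:applications}
\subsection{Recursive Schemes and Filtering}
Consider any procedure which successively subtracts eigenfunctions $q_1,q_2,\dots$ from the datum $\chi_E$, for instance the scheme of \cite{BBT} whenever it is defined. By Theorem~\ref{thm:rest}, no iterate has smaller variation than the datum. The theorem does not exclude that the iterates tend to zero in $\mathcal H$. In that event, however, discarding some of the terms produces arbitrarily large variation.

\begin{cor}[No stable filtering]
Let $\Omega$ and $E$ be as in Theorem~\ref{thm:rest}. Let $q_i$ be eigenfunctions, and let $g$ be a weak subsequential limit of $\chi_E-\sum_{i\leq n}q_i$ in $\mathcal H$. Then
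$$J(g)\geq J(\chi_E)\qquad\text{or}\qquad\sup_{I\subset\mathbb N\text{ finite}}J\Big(\sum_{i\in I}q_i\Big)=\infty.$$
\end{cor}
\begin{proof}
Suppose that the supremum is $S<\infty$. The finite measure $\mu=\sum_i2^{-i}|Dq_i|$ vanishes on $\partial E$ by Theorem~\ref{thm:rest}. For $X\in L^\infty(\mu;\R^d)$, sorting the terms by sign gives $\sum_i|\int X\cdot dDq_i|\leq2S\|X\|_\infty$. So the partial sums of $\sum_iDq_i$ are weakly Cauchy in $L^1(\mu;\R^d)$. This space is weakly sequentially complete, and the limit must be $D(\chi_E-g)$. Hence $Dg$ and $D\chi_E$ agree on $\partial E$.
\end{proof}

\subsection{Three Eigenfunctions Suffice for Approximation}
We return to $\Omega=\R^d$ and count the terms, disregarding their cost. The idea is that tiny balls can absorb a defect in the eigenvalue equation.

Let $u\in BV\cap L^\infty$ have compact support. We call a continuous vector field $z$ \emph{admissible} for $u$ if
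$$|z|\leq1,\qquad z(x)=O(|x|^{1-d})\ \text{ as }|x|\to\infty,\qquad-z\cdot Du=|Du|.$$
If in addition $\Div z=u$, then $u\in\partial J(u)$. Indeed, mollification and a cutoff give $\langle u,v\rangle=-\int z\cdot dDv$ for all $v\in\mathcal H$ with $J(v)<\infty$, and \eqref{subdiff} follows. We will use that gluing fields continuously along a piecewise smooth interface creates no divergence on the interface.

\begin{prop}\label{prop:balls}
For $\kappa<1$ and $M>0$ there is $\ell_0>0$ with the following property. Let $z$ be admissible for $u$ and $\Div z=u+g$, where $g$ has compact support and $|u|,|g|\leq M$. Tile $\R^d$ by a grid of cubes of side $4\ell$ with $\ell\leq\ell_0$. Assume that on each cube $Q$ on which $g$ does not vanish, $|z|\leq\kappa$ and $u$ equals a constant $h_Q$.

Whenever $m_Q:=\int_Qg\neq0$, put $\sigma_Q=\operatorname{sgn}m_Q$. Then there is a unique ball $B_Q$, concentric with $Q$ and of radius $\rho_Q\in(0,\ell)$, such that
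\begin{align}\label{radius}
\sigma_QP(B_Q)-h_Q|B_Q|=m_Q.
\end{align}
It satisfies $P(B_Q)\leq2|m_Q|$ and $|B_Q|\leq M\ell|Q|$. The function which equals $\sigma_Qd/\rho_Q$ on each $B_Q$ and $u$ elsewhere is an eigenfunction.
\end{prop}
\begin{proof}
We work in one cube on which $g$ does not vanish, centre it at $0$, and drop the index $Q$. All error terms refer to $\ell\to0$ and depend only on $d$ and $M$.

For small $\ell$, the function $\rho\mapsto P(B_\rho)-\sigma h|B_\rho|$ increases on $(0,\ell)$ and is at least $P(B_\rho)/2$. As $|m|\leq M(4\ell)^d$, equation \eqref{radius} has a unique solution. It obeys the stated bounds, and $\rho^{d-1}=O(\ell^d)$, so $\rho/\ell=o(1)$. We now modify $z$ inside $Q$.

\emph{Step 1: concentrating the defect.} Let $a=m/|B_\ell|$. By Bogovskii's theorem \cite[Thm.~III.3.1]{Galdi}, each function in $L^{2d}(Q)$ of mean zero is the divergence of a field in $W^{1,2d}_0(Q)$, with a scale-invariant bound on its gradient. We apply this to $a\chi_{B_\ell}-g$. By Morrey's inequality the resulting field is continuous, zero on $\partial Q$, and of size $O(\ell)$. After adding it to $z$, we have $\Div z=h+a\chi_{B_\ell}$ and $|z|\leq\kappa+o(1)$ in $Q$. If $m=0$, this cube is finished.

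\emph{Step 2: clearing the centre.} On $B_\ell$, the field $b:=z-(h+a)x/d$ is divergence free and $|b|\leq\kappa+o(1)$. Put
$$\beta(x):=\int_0^1t^{d-2}b(tx)\,dt,\qquad W_{ij}:=\beta_ix_j-\beta_jx_i.$$
Then $\sum_j\partial_jW_{ij}=(x\cdot\nabla)\beta_i+(d-1)\beta_i=b_i$. This is a direct calculation for smooth $b$, and holds in the sense of distributions by mollification.

Let $s=\sqrt{\rho\ell}$. Choose a smooth $\xi$ with values in $[0,1]$ which vanishes on $B_s$, equals $1$ near $\partial B_\ell$, and satisfies $|x||\nabla\xi|\leq2/\log(\ell/s)=o(1)$. The continuous field $\tilde b:=\xi b+W\nabla\xi$ has components $\sum_j\partial_j(\xi W_{ij})$. It is therefore divergence free, and $|\tilde b|\leq\kappa+o(1)$.

\emph{Step 3: inserting the ball.} Define a radial field by $Y=\sigma x/\rho$ on $B_\rho$ and
$$Y=\sigma\Big[\frac{\sigma h|x|}d+\Big(1-\frac{\sigma h\rho}d\Big)\Big(\frac\rho{|x|}\Big)^{d-1}\Big]\frac x{|x|},\qquad\rho\leq|x|\leq\ell.$$
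It is continuous, with divergence $\sigma d/\rho$ in $B_\rho$ and $h$ in the annulus. By \eqref{radius} it equals $(h+a)x/d$ on $\partial B_\ell$. The square bracket is convex in $|x|$, equals $1$ at $\rho$, is $o(1)$ at $\ell$, and is at least $-M\ell$. Hence $|Y|\leq1$. Also $|Y|=o(1)$ outside $B_s$.

We replace $z$ by $\tilde b+Y$ on $B_\ell$. For small $\ell$, the new field is continuous and bounded by $1$. On $\partial B_\rho$ it equals $\sigma$ times the outer normal, and $d/\rho>|h|$. After all cubes have been treated, the field is thus admissible for the modified function, and its divergence is that function.
\end{proof}

\begin{thm}[Sparse representations]\label{thm:three}
Let $d\geq2$ and $\Omega=\R^d$.
\begin{enumerate}
\item Sums of three eigenfunctions are dense in $L^2(\R^d)$.
\item If $U$ is a bounded open set with $C^\infty$ boundary, then $\chi_U$ is a finite sum of eigenfunctions.
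\end{enumerate}
\end{thm}
\begin{proof}
Ad 1.: By Vitali's covering theorem it suffices to approximate finite sums $f=\sum_ia_i\chi_{B^i}$, where the balls $B^i$ have radii $r_i$ and disjoint closures. Near $B^i$ we measure $x$ from its centre. Let $u=\sum_i(d/r_i)\chi_{B^i}$.

Put $z=x/r_i$ on $B^i$. Outside $B^i$ we continue $z$ by $r_i^{d-1}x/|x|^d$, multiplied by a smooth cutoff with values in $[0,1]$. The cutoff equals $1$ near $\partial B^i$ and vanishes beyond a thin collar, and the enlarged balls are disjoint. Then $z$ is admissible for $u$ and $\Div z=u+g_0$. The defect $g_0$ has compact support outside the closed balls, where $|z|<1$.

Next, let $\xi$ be smooth with $\xi=0$ on $[0,\frac14]$ and $\xi=1$ on $[\frac12,1]$. Define $z_1=0$ outside the balls and
$$z_1:=\frac{a_i}d\,\xi\Big(\frac{|x|}{r_i}\Big)\Big(1-\frac{r_i^d}{|x|^d}\Big)x\quad\text{on }B^i.$$
Then $\Div z_1=f+g_1$, where $g_1$ is bounded and supported in the closed concentric balls of radii $r_i/2$. On $B^i$ we have $|z_1|\leq C_f(1-|z|)$. Hence, for small $t>0$, the field $z+tz_1$ is admissible for $u+tf$ and has modulus below $1$ away from the spheres $\partial B^i$. Its defect is $g_0+tg_1$. We fix such a $t$, so small that in addition
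\begin{align}\label{smallt}
2t\|g_1\|_\infty\sup_x\int_{\bigcup_iB^i}\frac{dy}{P(B_1)\,|x-y|^{d-1}}\leq\frac12.
\end{align}

For small $\ell$, Proposition~\ref{prop:balls} turns $u+tf$ into an eigenfunction $p_1$, and, with the same grid, $u$ into an eigenfunction $p_2$. The balls inserted outside $\bigcup_iB^i$ are the same for both, because \eqref{radius} depends only on $m_Q$ and $h_Q=0$. Let $V$ be the union of the remaining balls $B_Q$ of $p_1$, and put $p_3:=p_1\chi_V$.

We claim that $p_3$ is an eigenfunction for small $\ell$. Let
$$g:=\sum_{B_Q\subset V}\sigma_Q\frac{P(B_Q)}{|Q|}\chi_Q,\qquad\hat z:=\frac{x}{P(B_1)|x|^d}*g.$$
The function $g$ is supported in $\bigcup_iB^i$, and $|g|\leq2t\|g_1\|_\infty$. The field $\hat z$ is admissible for the zero function, $\Div\hat z=g$, and $|\hat z|\leq1/2$ by \eqref{smallt}. These bounds do not depend on $\ell$. So Proposition~\ref{prop:balls} applies to the zero function, and by \eqref{radius} it returns exactly $p_3$.

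Finally,
$$t^{-1}(p_1-p_2-p_3)=f-(t^{-1}u+f)\chi_V.$$
As $\ell\to0$ we have $|V|\to0$, so the right-hand side tends to $f$ in $L^2$.

Ad 2.: Take a ball $B\supset\overline U$ and let $u=2\Lambda\chi_U-\Lambda\chi_B$ with $\Lambda$ large. Near $\partial U$, let $\theta$ be the signed distance, negative inside. We solve
$$\nabla\theta\cdot\nabla\alpha+\alpha\Delta\theta=u,\qquad\alpha=1\text{ on }\partial U,$$
along the normal lines and put $z=\alpha\nabla\theta$. Then $\Div z=u$ near $\partial U$. If $\Lambda>\max_{\partial U}|\Delta\theta|$, then $\alpha$ strictly decreases as one leaves $\partial U$ to either side.

Near $\partial B$ we do the same with the signed distance to $\partial B$, right-hand side $-u$, and $z=-\alpha\nabla\theta$. Again $\alpha$ decreases to both sides. Inside this holds because $\Lambda$ is large, and outside because $\Delta\theta>0$.

Cutting off within two thin collars gives a field which is admissible for $u$. Its defect is bounded and has compact support disjoint from $\partial U\cup\partial B$, and $|z|<1$ off these two boundaries. By Proposition~\ref{prop:balls}, $u$ differs from an eigenfunction by a finite linear combination of indicator functions of balls. These and $\chi_B$ are eigenfunctions, which concludes the proof.
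\end{proof}

\subsection{Outlook: Smoother Shapes and Other Domains}
Every smooth shape in $\R^d$ has finite cost, whereas a $C^1$ shape need not. We have not determined the exact regularity threshold. Neither do we know whether sums of two eigenfunctions are dense. Theorem~\ref{thm:rest} holds on every open set, but we have proved Theorems~\ref{thm:sharp} and~\ref{thm:three} only on $\R^d$. Our results do not cover the discrete total variations on pixel grids and graphs that are used in computations.

\end{document}
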